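# Decentralized Muon with Optimal Sample and Communication Rates under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex stochastic matrix optimization over a graph when the local objectives have Lipschitz $p$th derivatives in the spectral norm. The method DeMuon-A of He, Ren, Mao and Larsson reaches nuclear-norm stationarity $\epsilon$ with $\mathcal O(\epsilon^{-3-1/p})$ samples per node and as many communication rounds. Its best known leading constant grows with the mixing time of the graph.

We first remove the graph from the leading term with a single-loop, dimension-free gossip method. We then give a method with the same leading sample term that uses only $\mathcal O(\epsilon^{-1-1/p})$ rounds, with a constant polynomial in the matrix size. This method does not need Lipschitz gradients. Finally, we prove that both exponents are optimal among all randomized algorithms with polynomial dependence on the matrix size. The hard instance has only $\mathcal O(\log^2(1/\epsilon))$ variables.

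## 1 Introduction

The optimizer Muon [13] moves a matrix variable against the matrix sign of a momentum buffer:
$$M^{(k)}=(1-\theta)M^{(k-1)}+\theta G(X^{(k)};\xi^{(k)}),\qquad X^{(k+1)}=X^{(k)}-\eta\,\mathrm{msgn}(M^{(k)}).$$
He, Ren, Mao and Larsson [11] extended it to the problem
$$\min_{X\in\mathbb R^{m\times n}}f(X):=\frac1N\sum_{i=1}^Nf_i(X),\tag{1}$$
in which node $i$ of a directed graph samples gradients of $f_i$ and talks only to its neighbors.

Their strongest result [11, Theorem 6] concerns objectives whose $p$th derivatives are $L_{p,*}$-Lipschitz. It shows that DeMuon-A has stationarity error $\mathcal O(K^{-p/(3p+1)})$ after $K$ iterations, each of which communicates. Let $\Delta_f$ bound the initial gap, let $\sigma$ be the noise level, and put
$$T:=\Delta_fL_{p,*}^{1/p}\,\epsilon^{-1-1/p}.\tag{2}$$
The revised version of [11] sharpens the constants. Its leading iteration count is $\tau T\sigma^2/(N\epsilon^2)$, where $\tau$ is a mixing time, and its Remark 8 points out the remaining dependence on the graph. On a ring, $\tau$ has order $N^2$, so this bound worsens as nodes are added.

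We make three contributions.

- **A graph-independent leading term.** DeMuon-F keeps the gossip steps of DeMuon-A and removes the factor $\tau$ (Theorem 3). Its constants depend on neither the matrix size nor $p$.
- **A faster rate in communication.** DeMuon-I has error $\mathcal O(K_{\rm c}^{-p/(p+1)})$ after $K_{\rm c}$ rounds, in place of $\mathcal O(K_{\rm c}^{-p/(3p+1)})$ (Theorem 5). Its leading sample term remains free of the graph and the dimension, and the Lipschitz-gradient assumption is dropped.
- **Lower bounds in low dimension.** Both rates are optimal already in polylogarithmic dimension, even for randomized algorithms with messages of unlimited size (Theorem 6).

In the table below, $d=mn$ and $\chi$ is the diameter of the graph. The quantity $\chi'$, defined in Section 5, has the order of $\chi$ on rings, paths and planar grids. Factors depending only on $p$ are omitted.

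| Method | Samples per node (leading term) | Rounds |
|---|---|---|
| DeMuon-A [11, revised] | $\tau T\sigma^2/(N\epsilon^2)$ | same as samples |
| DeMuon-F, Theorem 3 | $T\sigma^2/(N\epsilon^2)$ | same as samples |
| DeMuon-I, Theorem 5(a) | $T\sigma^2/(N\epsilon^2)$ | $d(\chi+d^{p-1})T$ |
| DeMuon-I, Theorem 5(b) | $d^{p^2-1}T\sigma^2/(N\epsilon^2)$ | $(\chi+d^{p-1})T$ |
| Lower bound, Theorem 6 | $T\sigma^2/(N\epsilon^2)$ | $\chi'T$ |

Two other lines of work are close to ours, and Appendix A discusses more.

Under gradient smoothness alone, graph-independent leading terms of order $\epsilon^{-4}/N$ are known for SUDA-Muon [17] and for DeMuon [11, revised]. In the Euclidean case, the optimal round exponent for that class is $2$ [14, 16].

With higher-order smoothness and exact gradients, the optimal dimension-free Euclidean query exponents are $7/4$ for $p=2$ and $5/3$ for $p\ge3$ [5, 18, 19, 20]. Our round exponents $3/2,\,4/3,\,5/4,\dots$ are smaller, at the price of polynomial factors in $d$.

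Section 2 fixes the setting. Sections 3 and 4 present the two methods, and Section 5 states the lower bounds. The proofs are in Appendices B–E.

## 2 Notation and assumptions

The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For a multilinear form, $\|\cdot\|_*$ is its supremum over arguments of spectral norm at most one. If $M=U\Lambda V^T$ is a reduced SVD, then $\mathrm{msgn}(M)=UV^T$, and $\mathrm{msgn}(0)=0$. Thus $\|\mathrm{msgn}(M)\|\le1$ and $\langle M,\mathrm{msgn}(M)\rangle=\|M\|_*$.

A bar over a matrix denotes its average over nodes, and $\Pi=\mathbf 1\mathbf 1^T/N$. The positive constants $c_p$ and $C_p$ depend only on $p$, while $C$ is numerical. All three may change from line to line. We assume throughout that $T\ge1$.

**Assumption 1.**

- **(a)** The nodes share a starting point $X^{(0)}$ with $f(X^{(0)})-\inf f\le\Delta_f$.
- **(b)** $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y$ and $i$.
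- **(c)** Each oracle call uses a fresh independent sample. There is a matrix $\Sigma$ such that, for all $X$ and $i$, the error $A=G_i(X;\xi)-\nabla f_i(X)$ satisfies $\mathbb EA=0$ and $\mathbb E[A^TA]\preceq\Sigma^T\Sigma$. We put $\sigma=\|\Sigma\|_*$.
- **(d)** The mixing matrix $W=(w_{ij})$ of the graph is nonnegative, primitive and doubly stochastic.

**Assumption 2.** For some integer $p\ge2$, each $f_i$ is $C^p$ and satisfies
$$\|\mathcal D^pf_i(X)-\mathcal D^pf_i(Y)\|_*\le L_{p,*}\|X-Y\|\qquad\forall X,Y.$$

These are the assumptions of [11], with the independence of samples made explicit. In one *round*, each edge carries one $m\times n$ matrix. We write $K_{\rm c}$ for the number of rounds and $K_{\rm s}$ for the number of samples per node. With $\|\cdot\|_\infty$ the largest absolute row sum, set
$$\tau:=1+\sum_{s\ge1}\|W^s-\Pi\|_\infty,\qquad G_0:=\max_i\|\nabla f_i(X^{(0)})\|_*.$$

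**Remark 1.** Primitivity makes $\tau$ and the diameter $\chi$ finite. If $\lambda:=\|W-\Pi\|<1$, every entry of $W^s$ is within $\lambda^s$ of $1/N$. Hence $\chi\le1+\ln N/(1-\lambda)$.

## 3 DeMuon-F: A filtered decentralized Muon

Both of our methods estimate gradients along a path with a variant of multi-extrapolated momentum [8, 10]. Fix $\theta\in(0,1]$ and a real batch parameter $b>0$. Define
$$q=\lfloor p/2\rfloor,\qquad t_s=2s-1,\qquad \gamma_s=\frac1{t_s}\prod_{r\in[q],\,r\ne s}\frac{t_r^2-\theta^2}{t_r^2-t_s^2}\quad(s\in[q]).$$
Let $\hat G_i(Z;a)$ be the mean of $\lceil a\rceil$ fresh samples of $G_i$ at $Z$. Given a path $Y^{(0)},Y^{(1)},\dots$, put
$$Z^{(k)}(t)=\tfrac12\big(Y^{(k)}+Y^{(k-1)}\big)+\tfrac t{2\theta}\big(Y^{(k)}-Y^{(k-1)}\big).$$
Node $i$ computes $M_i^{(0)}=\hat G_i(Y^{(0)};b/\theta)$ and, for $k\ge1$,
$$\begin{aligned}M_i^{(k)}={}&(1-\theta)M_i^{(k-1)}+\theta\,\hat G_i(Y^{(k-1)};b)\\&+\theta\sum_{s=1}^q\gamma_s\Big[\hat G_i\big(Z^{(k)}(t_s);b|\gamma_s|\big)-\hat G_i\big(Z^{(k)}(-t_s);b|\gamma_s|\big)\Big].\end{aligned}\tag{3}$$
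Terms with $\gamma_s=0$ are skipped. For a step size $\eta$, the bias and noise of this estimator will be measured by
$$\beta:=\begin{cases}5L_{p,*}(5\eta/\theta)^p,&\theta<1,\\0,&\theta=1,\end{cases}\qquad\quad\varsigma:=\sigma\sqrt{5/b}.\tag{4}$$

The factor $\tau$ enters the analysis of DeMuon-A because one gossip step may move a local iterate by up to order $\tau\eta$, and extrapolation magnifies that move. We extrapolate along a filtered copy of the iterate, which moves by at most $3\eta$.

> **Algorithm 1 (DeMuon-F).**
>
> **Input:** $\eta,\theta,b$. Set $X_i^{(0)}=Y_i^{(-1)}=X^{(0)}$ and $M_i^{(-1)}=V_i^{(-1)}=0$.
>
> For $k=0,1,\dots$, each node $i$ performs the following steps.
>
> 1. Set $Y_i^{(k)}=(1-1/\tau)Y_i^{(k-1)}+X_i^{(k)}/\tau$.
> 2. Compute $M_i^{(k)}$ with the estimator (3) along the path $Y_i$.
> 3. Set $V_i^{(k)}=\sum_jw_{ij}\big(V_j^{(k-1)}+M_j^{(k)}-M_j^{(k-1)}\big)$.
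> 4. Set $X_i^{(k+1)}=\sum_jw_{ij}\big(X_j^{(k)}-\eta\,\mathrm{msgn}(V_j^{(k)})\big)$.

Steps 3 and 4 are those of [11]. The next three theorems are proved in Appendix C.

**Theorem 1 (consensus error).** Under Assumption 1(d), for all $i$ and $k\ge0$,
$$\|X_i^{(k)}-\bar X^{(k)}\|\le(\tau-1)\eta,\qquad\|Y_i^{(k)}-\bar X^{(k)}\|\le2\tau\eta,\qquad\|Y_i^{(k)}-Y_i^{(k-1)}\|\le3\eta.$$

The first bound is as in the revised version of [11]. The other two describe the filter.

**Theorem 2 (stationarity error).** Let Assumptions 1 and 2 hold, and let $\theta\le1/\tau$ and $K\ge1/\theta$. Then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar X^{(k)})\|_*\le\frac{\Delta_f}{K\eta}+6\beta+2\varsigma\sqrt{\frac\theta N}+6\varsigma\theta\sqrt\tau+11\tau L_*\eta+\frac{2\tau G_0}K.\tag{5}$$

**Theorem 3 (convergence).** Let Assumptions 1 and 2 hold. Put $\hat\epsilon=\epsilon/60$ and choose, with $1/0=\infty$,
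$$\theta=\min\Big\{\frac1\tau,\frac{N\hat\epsilon^2}{\varsigma^2},\frac{\hat\epsilon}{\varsigma\sqrt\tau}\Big\},\qquad\eta=\min\Big\{\frac\theta5\Big(\frac{\hat\epsilon}{L_{p,*}}\Big)^{1/p},\frac{\hat\epsilon}{\tau L_*}\Big\},\qquad K=\Big\lceil\frac{\max\{\Delta_f/\eta,\ \tau G_0\}}{\hat\epsilon}\Big\rceil.$$
Then the left side of (5) is at most $\epsilon$. The same holds with $\frac1N\sum_i\nabla f_i(X_i^{(k)})$ in place of $\nabla f(\bar X^{(k)})$. Moreover,
$$K\le C\Big(\frac{T\sigma^2}{bN\epsilon^2}+\frac{T\sigma\sqrt\tau}{\sqrt b\,\epsilon}+\tau T+\frac{\tau L_*\Delta_f}{\epsilon^2}+\frac{\tau G_0}\epsilon\Big).$$

**Remark 2.** For $\sigma>0$ the first term dominates as $\epsilon\to0$, so the speedup in $N$ is linear on every graph. Initialization uses at most $bK+1$ samples, and each later iteration uses at most $5b+p+1$ (Lemma 2). With $b=p$, the leading sample term is therefore $CT\sigma^2/(N\epsilon^2)$, uniformly in $p$.

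## 4 DeMuon-I: An interpolated decentralized Muon

To communicate less often, the nodes agree on a polynomial model of $\nabla f$ near the current point. Each node then runs Muon on this model, which requires no samples and no messages.

We first choose a basis suited to the spectral norm. Suppose $m\ge n$, and transpose the construction otherwise. For $(a,c)\in[m]\times[n]$, take the matrix whose $j$th column is
$$\big(\cos(2\pi cj/n)+\sin(2\pi cj/n)\big)\,e_{j+a},$$
with row indices taken modulo $m$. Call these matrices $U_1,\dots,U_d$. They are orthogonal, by the orthogonality of the discrete Hartley basis. They also satisfy $\|U_j\|\le\sqrt2$ and $\|U_j\|_F^2=n$. Hence, for a radius $R>0$,
$$S=R\sum_js_jU_j\quad\Longrightarrow\quad\|s\|_2\le\|S\|/R.\tag{6}$$

Let $\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le p-1\}$, and let $\mathcal A_l$ consist of those $\alpha$ with exactly $l$ nonzero entries. Note that $|\mathcal A_l|\le C_pd^l$. Using the coordinates $s$ from (6), define
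$$P_\alpha=R\sum_j\alpha_jU_j,\qquad\ell_\alpha(S)=\binom{p-1-\sum_js_j}{p-1-|\alpha|}\prod_j\binom{s_j}{\alpha_j}.$$
These are the classical interpolation nodes and Lagrange polynomials on a simplex [15].

> **Algorithm 2 (DeMuon-I).**
>
> **Input:** $\eta,\theta,R,\hat\epsilon$ and $b_0,\dots,b_{p-1}$.
>
> For $k=0,1,\dots$, each node $i$ performs the following steps.
>
> 1. For every $l$ and $\alpha\in\mathcal A_l$, compute $M_{i,\alpha}^{(k)}$ with the estimator (3) along the path $(X^{(t)}+P_\alpha)_{t\ge0}$, using $b=b_l$.
> 2. Obtain the network averages $\bar M_\alpha^{(k)}$ and form $\mathcal M_k(S)=\sum_\alpha\ell_\alpha(S)\bar M_\alpha^{(k)}$.
> 3. By a common deterministic rule, choose an integer $J\ge1$ such that $\|\mathcal M_k(S)-\mathcal M_k(S')\|_*\le\hat\epsilon$ whenever $\|S\|,\|S'\|\le\eta$ and $\|S-S'\|\le\eta/J$.
> 4. Starting from $S_0=0$, set $S_{j+1}=S_j-(\eta/J)\,\mathrm{msgn}(\mathcal M_k(S_j))$ for $j<J$.
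> 5. Set $X^{(k+1)}=X^{(k)}+S_J$. Record $\hat X^{(k)}=X^{(k)}+S_{j^*}$, where $j^*$ is the first minimizer of $\|\mathcal M_k(S_j)\|_*$ over $j<J$.

A valid $J$ can be computed from the coefficients of the polynomial $\mathcal M_k$.

For step 2, the nodes add their matrices along a shortest-path tree directed toward one fixed node. The sums return along a shortest-path tree directed away from it. With the $|\mathcal A|$ matrices pipelined, this takes at most
$$2(\chi+|\mathcal A|)\le C_p(\chi+d^{p-1})\tag{7}$$
rounds. All nodes then hold the same model and the same iterates, so the consensus error is zero.

The next two theorems are proved in Appendix D. Neither uses Assumption 1(b).

**Theorem 4 (stationarity error).** Let Assumptions 1(a), (c), (d) and 2 hold. Put $\kappa=\sqrt d\,\eta/R$ and $\mu_l=\kappa^l\max\{1,\kappa\}^{p-1-l}$. Then, for all $K\ge1$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\hat X^{(k)})\|_*\le\frac{\Delta_f}{K\eta}+\hat\epsilon+C_p\Big[L_{p,*}\eta^p+\sum_{l=0}^{p-1}\mu_l\Big(L_{p,*}R^p+\beta+\sigma\sqrt{\frac\theta{Nb_l}}\Big)\Big].\tag{8}$$

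**Theorem 5 (convergence).** Under the assumptions of Theorem 4, let $\hat\epsilon=c_p\epsilon$ with $c_p$ sufficiently small. Put
$$\rho=(\hat\epsilon/L_{p,*})^{1/p},\qquad\hat b=1+\frac{\sigma^2}{N\hat\epsilon^2},\qquad K=\Big\lceil\frac{\Delta_f}{\hat\epsilon\eta}\Big\rceil.$$
Each of the following choices makes the left side of (8) at most $\epsilon$.

**(a)** Take $\eta=\rho/d$, $\theta=1/d$, $R=\rho$ and $b_l=\hat b/d^{l+1}$. Then
$$K_{\rm s}\le C_p\Big(\frac{\Delta_fL_{p,*}^{1/p}\sigma^2}{N\epsilon^{3+1/p}}+d^pT\Big),\qquad K_{\rm c}\le C_p\,d(\chi+d^{p-1})\,\frac{\Delta_fL_{p,*}^{1/p}}{\epsilon^{1+1/p}}.$$

**(b)** Take $\eta=\rho$, $\theta=1$, $R=\rho\,d^{-(p-1)/2}$ and $b_l=d^{p(p-1)}\hat b$. Then
$$K_{\rm s}\le C_p\,d^{p^2-1}T\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big),\qquad K_{\rm c}\le C_p(\chi+d^{p-1})T.$$
If messages may have any size, $C_p\chi T$ rounds suffice in case (b).

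**Remark 3.** In case (a) the model has order $d^{p-1}$ matrix coefficients, yet $d$ is absent from the leading sample term. There are two reasons. The model is used only near its center, so points in $\mathcal A_l$ tolerate $d^{l/2}$ times more noise. Also, the momentum reuses each sample for about $d$ iterations.

**Remark 4.** Dropping Assumption 1(b) admits factorization losses such as $\|XX^T-A_i\|_F^2$. These satisfy Assumption 2 with $p=3$, although their gradients are not globally Lipschitz.

## 5 Lower bounds

We allow arbitrary randomized algorithms in which node $i$ accesses $f_i$ through $G_i$. Nodes may share randomness, make adaptive queries between rounds, and send messages of any size. The output $\hat X$ may depend on the data of all nodes.

For $N\ge2$, let $\chi'\ge1$ be the largest integer with the following property. There are disjoint node sets $\mathcal V_0$ and $\mathcal V_1$, each of size at least $N/3$, such that every directed path from either set to the other has at least $\chi'$ edges.

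**Theorem 6 (lower bounds).** Let $N\ge2$, $T\ge C_p$, $K_{\rm s}\ge1$, $n\ge1$ and
$$m\ge C\ln(T)\ln(NK_{\rm s}T).$$
Suppose an algorithm uses at most $K_{\rm s}$ samples per node and $K_{\rm c}$ rounds. Suppose it achieves $\mathbb E\|\nabla f(\hat X)\|_*\le\epsilon$ on every instance satisfying Assumptions 1 and 2 with the given $\Delta_f,\sigma,L_{p,*}$ and with $L_*=C_pL_{p,*}^{1/p}\epsilon^{1-1/p}$. Then
$$K_{\rm s}\ge c_p\frac{T\sigma^2}{N\epsilon^2}\qquad\text{and}\qquad K_{\rm c}\ge c_p\chi'T.$$

The proof is in Appendix E. The stated $L_*$ tends to zero with $\epsilon$, so the theorem covers any fixed $L_*>0$ once $\epsilon$ is small.

**Remark 5.** The leading sample terms in Theorems 3 and 5(a) are thus optimal up to a factor depending only on $p$. So is the round count in Theorem 5(b) on graphs with $\chi'\asymp\chi$, provided that messages are unrestricted or $\chi\ge d^{p-1}$.

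Now take $n=1$ and $m=\lceil\ln^3(1/\epsilon)\rceil$. It follows that no method has sample complexity $\mathrm{poly}(d)\,\epsilon^{-a}$ with $a<3+1/p$. Likewise, no method using polynomially many samples has round complexity $\mathrm{poly}(d)\,\epsilon^{-a}$ with $a<1+1/p$.

**Remark 6.** We do not claim that the powers of $d$ in Theorem 5 are optimal. They cannot all be removed: for $N=n=1$ and $\sigma=0$, a dimension-free bound of $C_pT$ gradients would contradict [18, 19]. Local arithmetic is not counted, and for large matrices DeMuon-F is the more realistic method.

# Appendix

## A Related works

**Extrapolation and local models.** Extrapolated momentum for normalized methods is due to [8] for $p=2$ and to [10] for general $p$. The weights in (3) are a variant of staggered central differences, related to the Riesz interpolation formula. Building higher-order models from gradient differences is a standard device; see [9] for a deterministic complexity analysis. Reusing samples inside a ball whose radius shrinks with the dimension appears in [7], for parallel convex optimization.

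**Lower bounds.** We borrow hidden random directions and soft normalization from [6], the Bernoulli oracle from [2], and the alternating split between distant nodes from [3, 14, 16]. A parallel round bound of order $\epsilon^{-1-1/p}$ appears in [21]. The nonconvex instances in these works have dimension polynomial in $1/\epsilon$, while [4, 12] study exact oracles in very low dimension. Our instance uses a recursion resembling a binary counter, in the spirit of the Klee–Minty cube. It lets a long chain share logarithmically many coordinate blocks.

## B Proof overview

Both upper bounds combine a descent inequality with the estimator bound in Lemma 2 below. Appendix C adds the gossip error, and Appendix D adds the interpolation error. Appendix E is independent of the rest.

Let $\mathcal T_{i,X}$ be the Taylor polynomial of $\nabla f_i$ at $X$ of degree $p-1$. Assumption 2 and the integral form of the remainder give
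$$\|\nabla f_i(X+H)-\mathcal T_{i,X}(H)\|_*\le L_{p,*}\|H\|^p/p!.\tag{9}$$
The same bound holds for $f$.

The first lemma is a second-moment form of an inequality used in [1, 11].

**Lemma 1.** If $\mathbb E[A^TA]\preceq v\Sigma^T\Sigma$, then $\mathbb E\|A\|_*^2\le v\sigma^2$.

*Proof.* Let $\Lambda=(\Sigma^T\Sigma+\delta I)^{1/2}$ with $\delta>0$. Hölder's inequality gives $\|A\|_*^2\le\|A\Lambda^{-1/2}\|_F^2\operatorname{tr}\Lambda$. The expectation of the right side is at most $v(\operatorname{tr}\Lambda)^2$. Let $\delta\to0$. ∎

**Lemma 2.** Suppose each node runs the estimator (3) along a path $Y_i$ with steps of norm at most $3\eta$, where $Y_i^{(k)}$ is determined before the samples of step $k$ are drawn. Put $E_i^{(k)}=M_i^{(k)}-\nabla f_i(Y_i^{(k)})$. Then the following hold.

1. Each step $k\ge1$ uses at most $5b+p+1$ samples per node.
2. For $k\ge1$,
$$E_i^{(k)}=(1-\theta)E_i^{(k-1)}+\theta\big(B_i^{(k)}+\Xi_i^{(k)}\big),\qquad\|B_i^{(k)}\|_*\le\beta.\tag{10}$$
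Given the past, the matrices $\Xi_i^{(k)}$ are centered and independent across nodes. Their conditional second moments satisfy $\mathbb E[\Xi^T\Xi]\preceq(5/b)\Sigma^T\Sigma$.
3. For $k\ge0$,
$$\big(\mathbb E\|E_i^{(k)}\|_*^2\big)^{1/2}\le\beta+\varsigma\sqrt\theta,\qquad\big(\mathbb E\|\bar E^{(k)}\|_*^2\big)^{1/2}\le\beta+\varsigma\sqrt{\theta/N}.$$

*Proof.* Differentiating $\cos(\pi t/2)=\prod_{r\ge1}(1-t^2/t_r^2)$ at $t=t_s$ gives
$$\prod_{r\ge1,\,r\ne s}|1-t_s^2/t_r^2|=\pi t_s/4.$$
For $s\le q$, the factors with $r>q$ are below one. Since $0\le t_r^2-\theta^2\le t_r^2$, we obtain $|\gamma_s|\le4/(\pi t_s^2)$. Therefore $2\sum_s|\gamma_s|\le\pi$. One step uses at most $(1+\pi)b+2q+1$ samples, which proves part 1.

For part 2, let $g(t)=\nabla f_i(Z^{(k)}(t))$. Then $g(-\theta)$ and $g(\theta)$ are the gradients at $Y_i^{(k-1)}$ and $Y_i^{(k)}$. Let $\theta\,\Xi_i^{(k)}$ be the sampling error in (3). The identity in (10) holds with
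$$B_i^{(k)}=\sum_s\gamma_s\big(g(t_s)-g(-t_s)\big)-\frac{g(\theta)-g(-\theta)}\theta.$$
If $\theta=1$, then $\gamma_1=1$ and all other weights vanish, so $B_i^{(k)}=0$.

In general, this expression vanishes when $g$ is a polynomial of degree at most $2q$. Indeed, $(g(t)-g(-t))/t$ is then a polynomial in $t^2$ of degree below $q$, and the numbers $t_s\gamma_s$ are the Lagrange weights for evaluating it at $\theta^2$. Since $p-1\le2q$, we may replace $g$ by its Taylor remainder at $0$.

The line $Z^{(k)}$ has speed at most $3\eta/(2\theta)$, and $t_s\le p$. By (9) and $p^p\le e^pp!$,
$$\|B_i^{(k)}\|_*\le\frac{\pi p^p+2}{p!}L_{p,*}\Big(\frac{3\eta}{2\theta}\Big)^p\le5L_{p,*}\Big(\frac{5\eta}\theta\Big)^p.$$
A batch with weight $\gamma$ contributes at most $(|\gamma|/b)\Sigma^T\Sigma$ to the second moment of $\Xi_i^{(k)}$. The absolute weights sum to at most $1+\pi\le5$, which proves part 2.

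For part 3, unroll (10). The bias terms sum to a matrix of nuclear norm at most $\beta$. The rest is a sum of martingale differences with second moment at most $v_k\Sigma^T\Sigma$, where
$$v_0=\theta/b,\qquad v_k=(1-\theta)^2v_{k-1}+5\theta^2/b.$$
By induction, $v_k\le5\theta/b$. Cross terms between different nodes have mean zero, so averaging over nodes divides this bound by $N$. Lemma 1 and Minkowski's inequality finish the proof. ∎

## C Proof of the main results in Section 3

### C.1 Proof of Theorem 1

Put $O_j^{(k)}=\mathrm{msgn}(V_j^{(k)})$. Double stochasticity gives $\bar X^{(k+1)}=\bar X^{(k)}-\eta\bar O^{(k)}$ and
$$X_i^{(k)}-\bar X^{(k)}=-\eta\sum_{s=1}^k\sum_j(W^s-\Pi)_{ij}O_j^{(k-s)}.$$
This proves the first bound.

The numbers $e_k=\|Y_i^{(k)}-\bar X^{(k)}\|$ satisfy $e_0=0$ and $e_k\le(1-1/\tau)(e_{k-1}+\eta)+\eta$. Hence $e_k\le2\tau\eta$.

Finally, $Y_i^{(0)}=Y_i^{(-1)}$, and for $k\ge1$,
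$$\|Y_i^{(k)}-Y_i^{(k-1)}\|=\frac{\|X_i^{(k)}-Y_i^{(k-1)}\|}\tau\le\frac{(\tau-1)\eta+\eta+2\tau\eta}\tau=3\eta.\qquad∎$$

### C.2 Proof of Theorem 2

For any matrices $A$ and $V$, we have $\langle A,\mathrm{msgn}(V)\rangle\ge\|A\|_*-2\|V-A\|_*$. Together with Assumption 1(b), this gives
$$f(\bar X^{(k+1)})\le f(\bar X^{(k)})-\eta\|\nabla f(\bar X^{(k)})\|_*+\frac{2\eta}N\sum_i\|V_i^{(k)}-\nabla f(\bar X^{(k)})\|_*+\frac{L_*\eta^2}2.\tag{11}$$
By Theorem 1 and Lemma 2,
$$\mathbb E\|\bar M^{(k)}-\nabla f(\bar X^{(k)})\|_*\le\beta+\varsigma\sqrt{\theta/N}+2\tau L_*\eta.\tag{12}$$

It remains to compare $V_i^{(k)}$ with $\bar M^{(k)}$. Unrolling step 3 gives
$$V_i^{(k)}-\bar M^{(k)}=\sum_{t=0}^k\sum_j(W^{k-t+1}-\Pi)_{ij}\big(M_j^{(t)}-M_j^{(t-1)}\big).$$
For $t\ge1$, (10) yields
$$M_j^{(t)}-M_j^{(t-1)}=\Big[\nabla f_j(Y_j^{(t)})-\nabla f_j(Y_j^{(t-1)})+\theta\big(B_j^{(t)}-E_j^{(t-1)}\big)\Big]+\theta\,\Xi_j^{(t)}.$$
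We bound three contributions to $\mathbb E\|V_i^{(k)}-\bar M^{(k)}\|_*$, using $1/K\le\theta\le1/\tau$.

- Each bracket has expected norm at most $3L_*\eta+\theta(2\beta+\varsigma\sqrt\theta)$. Together the brackets contribute at most $3\tau L_*\eta+2\beta+\varsigma\theta\sqrt\tau$.
- The entries of $W^s-\Pi$ lie in $[-1,1]$, so the squared coefficients of the terms $\theta\,\Xi_j^{(t)}$ sum to at most $\tau$. By Lemmas 1 and 2, these terms contribute at most $\varsigma\theta\sqrt\tau$.
- The term $t=0$ contributes at most $\|W^{k+1}-\Pi\|_\infty(G_0+\varsigma\sqrt\theta)$. Its average over $k<K$ is at most $\tau G_0/K+\varsigma\theta\sqrt\tau$.

Sum (11) over $k<K$, divide by $K\eta$, and take expectations. Inserting these three bounds and (12) gives (5). ∎

### C.3 Proof of Theorem 3

We have $K\ge\Delta_f/(\hat\epsilon\eta)\ge T/\theta\ge1/\theta$, so Theorem 2 applies. The six terms in (5) are at most $1,\,30,\,2,\,6,\,11$ and $2$ times $\hat\epsilon$, for a total of $52\hat\epsilon$. Passing to the averaged local gradients adds at most $\tau L_*\eta\le\hat\epsilon$. The bound on $K$ follows by substituting $\theta$ and $\eta$ and using $60^{1+1/p}\le3600$. ∎

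## D Proof of the main results in Section 4

The inner steps depend on the noise in the model, so we need an error bound that is uniform over the ball. Define
$$\mathcal E_k=\sup_{\|S\|\le\eta}\|\mathcal M_k(S)-\nabla f(X^{(k)}+S)\|_*.$$

**Lemma 3.** $\mathbb E\mathcal E_k$ is at most $C_p$ times the square bracket in (8).

*Proof.* Let $\alpha,\alpha'\in\mathcal A$. The value $\ell_\alpha(P_{\alpha'})$ is nonzero only if $\alpha'\ge\alpha$ entrywise and $|\alpha'|\le|\alpha|$. This forces $\alpha'=\alpha$, and the value is then one. The space of polynomials of degree at most $p-1$ has dimension $|\mathcal A|$, so interpolation with the $\ell_\alpha$ reproduces every such polynomial.

Let $r(S)$ be the Taylor remainder of $\nabla f$ at $X^{(k)}$, as in (9). Let $\bar E_\alpha^{(k)}$ be the averaged estimator error for the index $\alpha$. Then
$$\mathcal M_k(S)-\nabla f(X^{(k)}+S)=\sum_\alpha\ell_\alpha(S)e_\alpha-r(S),\qquad e_\alpha:=\bar E_\alpha^{(k)}+r(P_\alpha).$$
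Each path in step 1 has steps of norm at most $\eta$, and $\|P_\alpha\|\le\sqrt2\,pR$. Lemma 2 and (9) therefore give
$$\big(\mathbb E\|e_\alpha\|_*^2\big)^{1/2}\le\delta_l:=C_pL_{p,*}R^p+\beta+\sigma\sqrt{5\theta/(Nb_l)}\qquad(\alpha\in\mathcal A_l).$$

Now let $\|S\|\le\eta$. By (6), $\|s\|_2\le\kappa/\sqrt d$, and hence $\|s\|_1\le\kappa$. Up to a constant of size at most one, $\ell_\alpha$ is a product of $p-1$ affine factors. For $\alpha\in\mathcal A_l$, these include the $l$ factors $s_j$ with $\alpha_j\ne0$. Every other factor is at most $C_p\max\{1,\kappa\}$ in absolute value.

At most $C_p$ multi-indices share a given support, and $\sum_{|I|=l}\prod_{j\in I}s_j^2\le\|s\|_2^{2l}$. Consequently,
$$\sum_{\alpha\in\mathcal A_l}\ell_\alpha(S)^2\le C_p\mu_l^2d^{-l}.$$
The Cauchy–Schwarz and Jensen inequalities now give
$$\mathbb E\sup_{\|S\|\le\eta}\Big\|\sum_{\alpha\in\mathcal A_l}\ell_\alpha(S)e_\alpha\Big\|_*\le C_p\mu_ld^{-l/2}|\mathcal A_l|^{1/2}\delta_l\le C_p\mu_l\delta_l.$$
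Sum over $l$ and use $\|r(S)\|_*\le L_{p,*}\eta^p$. ∎

### D.1 Proof of Theorem 4

On the segment from $X^{(k)}+S_j$ to $X^{(k)}+S_{j+1}$, the gradient of $f$ is within $\hat\epsilon+\mathcal E_k$ of $\mathcal M_k(S_j)$. Integrating along this segment gives
$$f(X^{(k)}+S_{j+1})-f(X^{(k)}+S_j)\le-\frac\eta J\big(\|\mathcal M_k(S_j)\|_*-\hat\epsilon-\mathcal E_k\big).$$
By the choice of $j^*$, we have $\|\mathcal M_k(S_j)\|_*\ge\|\nabla f(\hat X^{(k)})\|_*-\mathcal E_k$ for all $j<J$. Summing over $j$ yields
$$f(X^{(k+1)})\le f(X^{(k)})-\eta\big(\|\nabla f(\hat X^{(k)})\|_*-\hat\epsilon-2\mathcal E_k\big).$$
Sum over $k<K$, take expectations, and apply Lemma 3. ∎

### D.2 Proof of Theorem 5

In case (a), $\mu_l=d^{-l/2}$ and
$$L_{p,*}R^p=\hat\epsilon,\qquad\beta\le5^{p+1}\hat\epsilon,\qquad\sigma\sqrt{\theta/(Nb_l)}\le d^{l/2}\hat\epsilon.$$
In case (b), $\kappa=d^{p/2}$, $\mu_l=d^{p(p-1)/2}$ and
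$$L_{p,*}R^p=\hat\epsilon/\mu_l,\qquad\beta=0,\qquad\sigma\sqrt{\theta/(Nb_l)}\le\hat\epsilon/\mu_l.$$
In both cases $L_{p,*}\eta^p\le\hat\epsilon$. The right side of (8) is therefore at most $C_p\hat\epsilon$, which is at most $\epsilon$ for small $c_p$.

We have $K\le C_pdT$ in case (a) and $K\le C_pT$ in case (b). The round counts follow from (7). With unrestricted messages, each iteration takes at most $2\chi$ rounds. Finally, Lemma 2 gives
$$K_{\rm s}\le\sum_{l=0}^{p-1}|\mathcal A_l|\Big(\frac{b_l}\theta+1+K(5b_l+p+1)\Big).$$
This is at most $C_pT(\hat b+d^p)$ in case (a) and at most $C_pTd^{p^2-1}\hat b$ in case (b). ∎

## E Proof of the main result in Section 5

### E.1 A chain that reuses its coordinates

Fix a smooth nondecreasing function $a:\mathbb R\to[0,1]$ with $a=0$ on $(-\infty,\frac14]$ and $a=1$ on $[\frac12,\infty)$. Put
$$\omega_j=(3/2)^j,\qquad D_j=3\cdot2^j-2,\qquad r_0=6,\qquad r_j=2r_{j-1}+12\omega_j.$$
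Then $r_j\le42\cdot2^j$ and $D_j=2D_{j-1}+2$.

We define functions $\Phi_j$ on $[-1,1]^{D_j}$, starting with $\Phi_0(z)=3(1+z)$. For $j\ge1$, write $z=(z',s,z'',e)$, where $z'$ and $z''$ have length $D_{j-1}$ and last entries $e'$ and $e''$. Set
$$\begin{aligned}\Phi_j(z)={}&(1-a(s))\,\Phi_{j-1}(z')+3\omega_j\,o\,(1+s)\\&+a(s)\big[r_{j-1}+\Phi_{j-1}(z'')+3\omega_ja(e'')(1+e)\big],\end{aligned}\tag{13}$$
where $o=1-(1-a(e'))(1-a(2s))$. Finishing the first copy of the shorter chain thus pushes the switch $s$, which activates the second copy.

Each variable has a *level* and a *label*. The variable of $\Phi_0$ has level and label $0$. In (13), $s$ and $e$ have level $j$ and labels $2j-1$ and $2j$. Both $z'$ and $z''$ inherit their levels and labels from $\Phi_{j-1}$. Variables with equal labels will share a coordinate block.

**Lemma 4.** We have $0\le\Phi_j\le r_j$. If the last entry of $z$ is at most $\frac12$, there is an index $l$, of some level $j'$, such that

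- $z_l\le\frac12$ and $\partial_l\Phi_j(z)\ge3\omega_{j'}$;
- $\partial_{l'}\Phi_j(z)=0$ for every other index $l'$ with the same label.

*Proof.* The range follows by induction from (13). The second claim is clear for $j=0$. For $j\ge1$ there are four cases.

1. Suppose $s\le\frac14$ and $e'\le\frac12$. Then $a(s)=0$, so all derivatives in $z''$ vanish. The derivatives in $z'$ are those of $\Phi_{j-1}(z')$, except for a nonnegative addition to the derivative in $e'$. No other entry of $z'$ has the label of $e'$. The index supplied by induction for $z'$ therefore works.
2. Suppose $s\le\frac12$ and case 1 fails. Then $o=1$. Moreover, $\partial_so\ge0$, and the bracket in (13) is at least $\Phi_{j-1}(z')$. Hence $\partial_s\Phi_j\ge3\omega_j$, and we choose the variable $s$.
3. Suppose $s>\frac12$ and $e''\le\frac12$. Then $a(s)=a(2s)=1$, so all derivatives in $z'$ vanish. Argue as in case 1, with $z''$ in place of $z'$.
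4. Suppose $s>\frac12$ and $e''>\frac12$. Then $\partial_e\Phi_j=3\omega_j$, and we choose the variable $e$.

In cases 2 and 4, the chosen variable is the only one with its label. ∎

Fix a depth $h\ge1$ and write $D=D_h$. When (13) is fully expanded, each variable $z_l$ occurs outside the function $a$ exactly once, in a factor $1+z_l$. For $c\in[0,3]^D$, replace each such factor by $1+c_lz_l$. The result has the form
$$\Phi_h^c(z)=\Omega_0(z)+\sum_{l=1}^Dc_l\,\Omega_l(z)\,z_l,\tag{14}$$
where every $\Omega_l$ depends on $z$ only through the values $a(z_k)$ and $a(2z_k)$.

If $z_l$ has level $j$, then $\Omega_l$ is the product of

- the constant $3\omega_j$;
- the factor $1$, $o$ or $a(s)a(e'')$, according as $z_l$ has level zero, is an $s$-variable or is an $e$-variable;
- one factor $a(s)$ or $1-a(s)$ from each higher level.

A variable of level zero other than $z_1$ is the first entry of some copy $z''$, so its coefficient contains the factor $a(z_{l-1})$. Inspecting the other two types gives
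$$\Omega_l(z)=0\quad\text{whenever }l\ge2\text{ and }z_{l-1},z_l\le\tfrac18.\tag{15}$$

### E.2 The hard objective

Let $x=(x_0,\dots,x_{2h})$ have one block $x_g\in\mathbb R^\nu$ for each label $g$, and put $\omega(g)=\omega_{\lceil g/2\rceil}$. Let $\psi(y)=(1+\|y\|_2^2)^{1/2}$. Given unit vectors $u_1,\dots,u_D\in\mathbb R^\nu$, which we call *keys*, define
$$z_l(x)=\big\langle u_l,\nabla\psi\big(x_g/\omega(g)\big)\big\rangle\in(-1,1),$$
where $g$ is the label of $l$. Set
$$F^c(x)=\sum_g\omega(g)\,\psi\big(x_g/\omega(g)\big)-\Phi_h^c(z(x)).$$
We write $F$ for the case $c=(1,\dots,1)$. A superscript $[k]$ means that $z_l$ is replaced by zero for all $l>k$. Put
$$\Psi^{c,k}=-c_{k+1}\nabla_x\big(\Omega_{k+1}^{[k]}\,z_{k+1}\big)\quad(0\le k<D),\qquad\Psi^{c,D}=0.$$
Finally, let $k(x)$ be the largest $l$ with $z_l(x)\ge\frac18$, or zero if there is none.

**Lemma 5.** For all $h$, $\nu$, all keys and all $c\in[0,3]^D$, the following hold.

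1. $F(0)-\inf F\le42\cdot2^h$.
2. If $z_D(x)\le\frac12$, then $\|\nabla F(x)\|_2\ge\frac12$.
3. The derivatives of $F^c$ of orders $2,\dots,p+1$ have Euclidean operator norm at most some $A_p\ge1$ depending only on $p$.
4. There is a numerical constant $A$ with $\|\Psi^{c,k}(x)\|_2\le A$ for all $k$ and $x$. For $k=k(x)$,
$$\nabla F^c(x)=\nabla F^{c,[k]}(x)+\Psi^{c,k}(x).$$

*Proof.* **Part 1** holds because $\psi$ is minimized at zero and $0\le\Phi_h\le r_h$.

**Part 2.** Take the index $l$ from Lemma 4, and let $g$ be its label. Write $y=x_g/\omega(g)$, $v=\nabla\psi(y)$, $u=u_l$ and $z=\langle u,v\rangle\le\frac12$. No other variable contributes to the gradient in this block. Since $\nabla^2\psi(y)=(I-vv^T)/\psi(y)$,
$$\nabla_{x_g}F=v-\gamma(u-zv)\qquad\text{for some }\gamma\ge3/\psi(y).$$

- If $\|y\|_2\le1$, then $z^2\le\frac12$ and $\gamma\ge2$. The inner product with $u$ is $z-\gamma(1-z^2)\le-\frac12$.
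- If $\|y\|_2>1$ and $z\ge0$, then $\|v\|_2^2>\frac12$. The component orthogonal to $u$ has norm $(1+\gamma z)(\|v\|_2^2-z^2)^{1/2}\ge\frac12$.
- If $\|y\|_2>1$ and $z<0$, the inner product with $v$ is $\|v\|_2^2-\gamma z(1-\|v\|_2^2)\ge\frac12$, and $\|v\|_2\le1$.

In each case the gradient has norm at least $\frac12$.

**Part 3.** Along any line with unit speed, $\psi$ has the form $(B^2+(t-t_0)^2)^{1/2}$ with $B\ge1$. By polarization, each derivative of $\psi$ of positive order is bounded independently of $\nu$. For $k\le p+1$, a variable of level $j$ therefore has $k$th derivative at most $C_p\omega_j^{-k}$. For $2\le k\le p+1$, the first sum in $F^c$ has $k$th derivative at most $C_p\sum_j\omega_j^{1-k}\le C_p$.

Let $\Gamma_{j,k}$ be the supremum of the norm of the $k$th derivative of $x\mapsto\Phi_j^c(z(x))$, over all $x$, keys and $c$. The two copies of $\Phi_{j-1}$ enter (13) as a convex combination. Leibniz's rule thus gives, for $0\le k\le p+1$,
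$$\Gamma_{j,k}\le\Gamma_{j-1,k}+C_p\sum_{i=1}^k\omega_j^{-i}\,\Gamma_{j-1,k-i}+C_p2^j\omega_j^{-k},\qquad\Gamma_{0,k}\le C_p.$$
It follows first that $\Gamma_{j,0}\le C_p2^j$, and then that $\Gamma_{j,1}\le C_p(4/3)^j$. For $k\ge2$, induction on $k$ shows that $\Gamma_{j,k}-\Gamma_{j-1,k}\le C_p(8/9)^j$. These increments are summable, so $\Gamma_{j,k}\le C_p$.

**Part 4.** Let $z_{k+1}$ have level $j$. Apart from $3\omega_j$, every factor of $\Omega_{k+1}^{[k]}z_{k+1}$ is bounded by one in absolute value. The product rule gives
$$\|\Psi^{c,k}\|_2\le C\omega_j\sum_{j'\ge j}\omega_{j'}^{-1}\le C.$$
If $k=k(x)$, then $z_l<\frac18$ near $x$ for all $l>k$. Hence $a(z_l)=a(2z_l)=0$ there. By (14) and (15), $F^c=F^{c,[k]}-c_{k+1}\Omega_{k+1}^{[k]}z_{k+1}$ near $x$. Differentiating gives the claim. ∎

### E.3 Proof of Theorem 6

**The instance.** By translation, assume $X^{(0)}=0$. Put $\varrho=(5A_p\epsilon/L_{p,*})^{1/p}$, and let $h$ be the largest integer with $210\,\epsilon\varrho\,2^h\le\Delta_f$. For $T\ge C_p$ we have $h\ge1$ and $c_pT\le D-1<D\le T$. Let
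$$\nu=\big\lceil128\ln\big(4(NK_{\rm s}+1)D\big)\big\rceil.$$
The hypothesis on $m$ ensures that $(2h+1)\nu\le m$. Let $x(X)$ consist of the first $(2h+1)\nu$ entries of the first column of $X/\varrho$.

For $l\in[D]$, set $c_{i,l}=N/|\mathcal V_{l\bmod2}|$ if $i\in\mathcal V_{l\bmod2}$, and $c_{i,l}=0$ otherwise. Also set $c_{i,D+1}=0$. Define
$$f_i(X)=5\epsilon\varrho\,F^{c_i}(x(X)).$$
The function $F^c$ is affine in $c$, and the vectors $c_i$ average to $(1,\dots,1)$. Hence $f(X)=5\epsilon\varrho F(x(X))$. A column of $X$ has Euclidean norm at most $\|X\|$, so Lemma 5 gives Assumptions 1(a), 1(b) and 2 with the stated constants. Moreover, $\|\nabla f(X)\|_*=5\epsilon\|\nabla F(x(X))\|_2$.

Let $\xi$ be a Bernoulli variable with mean $\delta=\min\{1,(5A\epsilon/\sigma)^2\}$. The oracle of node $i$ returns the vector
$$5\epsilon\Big(\nabla F^{c_i,[k]}(x)+\frac\xi\delta\,\Psi^{c_i,k}(x)\Big),\qquad k=k(x),\tag{16}$$
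placed in the first column and padded with zeros. By Lemma 5, this is unbiased, with variance at most $(5A\epsilon)^2(1-\delta)/\delta\le\sigma^2$. Assumption 1(c) therefore holds with $\Sigma=\sigma e_1e_1^T$.

For a fixed $k$, expression (16) involves no key beyond $u_{k+1}$. It involves $u_{k+1}$ only if $\xi c_{i,k+1}\ne0$.

**Hiding the keys.** Draw the keys independently and uniformly from $\{\pm\nu^{-1/2}\}^\nu$. If $x$ is independent of $u_l$, Hoeffding's inequality gives
$$\mathbb P\big(z_l(x)\ge\tfrac18\big)\le e^{-\nu/128}.\tag{17}$$

Condition on the algorithm's random seed and on the oracle coins. We will assign to each potential query a *cap* $\kappa$ that does not depend on the keys. In the *capped run*, the oracle evaluates (16) with $k$ equal to the largest $l\le\min\{\kappa,D\}$ such that $z_l(x)\ge\frac18$, or with $k=0$ if there is none. Suppose the capped run has two properties:

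- Whether a query with cap $\kappa$ is made, and where, depends on the keys only through $u_1,\dots,u_\kappa$.
- The output does not depend on $u_D$.

There are at most $NK_{\rm s}$ queries. By (17) and a union bound, with probability at least $\frac34$, no query has $z_l\ge\frac18$ for an index $l$ above its cap, and the output has $z_D<\frac18$. On this event the capped run and the true run coincide, by induction over the queries. Lemma 5 then gives
$$\|\nabla f(\hat X)\|_*\ge5\epsilon/2.\tag{18}$$
We now make two choices of caps.

**Samples.** Call the periods between rounds phases $0,\dots,K_{\rm c}$. List all queries by phase, then by node, then in local order. Let $\xi_t$ be the coin for the $t$th query, and give that query the cap $\xi_1+\dots+\xi_{t-1}$. Its answer involves a key beyond the cap only if $\xi_t=1$, and then only the next key. The first property follows by induction.

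The second property holds whenever $\sum_{t\le NK_{\rm s}}\xi_t<D$. Suppose $NK_{\rm s}\delta\le D/4$. By Markov's inequality, this event has probability at least $\frac34$. Then (18) holds with probability at least $\frac9{16}$, so $\mathbb E\|\nabla f(\hat X)\|_*>\epsilon$ for some fixed choice of keys. This contradicts the hypothesis. Therefore
$$K_{\rm s}>\frac D{4N\delta}\ge c_p\frac{T\sigma^2}{N\epsilon^2}.$$

**Rounds.** Now give each node its own sequence of coins. We define one cap $\kappa_{i,t}$ for all queries of node $i$ in phase $t$, starting from $\kappa_{i,-1}=0$. Let $\kappa'$ be the maximum of $\kappa_{j,t-1}$ over $j=i$ and the in-neighbors of $i$. Set
$$\kappa_{i,t}=\begin{cases}\kappa'+1,&c_{i,\kappa'+1}\ne0,\\\kappa',&\text{otherwise.}\end{cases}$$

No node has two consecutive nonzero coefficients, so $c_{i,\kappa_{i,t}+1}=0$. Thus no answer in the capped run involves a key beyond its cap. By induction, everything node $i$ has seen by the end of phase $t$ depends on the keys only through $u_1,\dots,u_{\kappa_{i,t}}$. This proves the first property.

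A cap value $l\ge1$ can be created only in $\mathcal V_{l\bmod2}$, at a node that has the value $l-1$. Values travel one edge per round. Hence the value $l$ does not appear before phase $(l-1)\chi'$.

If $K_{\rm c}<(D-1)\chi'$, all caps stay below $D$, and the second property holds. Then (18) has probability at least $\frac34$, which again contradicts the hypothesis. Therefore
$$K_{\rm c}\ge(D-1)\chi'\ge c_p\chi'T.\qquad∎$$
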